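# Oversmoothing and Undersmoothing by Data-Driven Bandwidth Selectors

Claude

*Autonomous unpublished manuscript*

This paper asks how likely a bandwidth selector is to miss the optimal bandwidth by a fixed factor in a given direction. The selectors studied are cross-validation, biased cross-validation, partitioned cross-validation and a plug-in rule. The kernel is smooth and rapidly decreasing, the density is positive with square integrable second derivative, and bandwidths are restricted to the order $n^{-1/5}$. The two directions give different rankings. The plug-in rule has the best exponential rate against oversmoothing that any consistent selector can have. Against undersmoothing it is beaten by partitioned cross-validation with the recommended number of subsamples. For the Gaussian kernel, the log probability that cross-validation oversmooths jumps from order $-n^{1/5}$ to order $-n$ at the factor $2^{3/10}$. Biased cross-validation has no such threshold.

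KEY WORDS: Bahadur efficiency, bandwidth selection, cross-validation, large deviations, plug-in method

## 1. Introduction

A kernel density estimate can mislead in two ways. Too large a bandwidth erases real features, and too small a bandwidth creates false ones. The two errors need not be equally serious, so it is useful to know which of them a selector guards against.

Park and Marron (1988) compare four selectors: least squares cross-validation (Rudemo 1982, Bowman 1984), biased cross-validation (Scott and Terrell 1987), partitioned cross-validation (Marron 1987), and a plug-in rule. For smooth densities the relative errors are asymptotically normal, of orders $n^{-1/10}$, $n^{-1/10}$, $n^{-1/4}$ and $n^{-4/13}$. Later work has sharpened this kind of comparison. Hall, Sheather, Jones and Marron (1991) reach the order $n^{-1/2}$, and Hall and Marron (1991) and Fan and Marron (1992) give lower bounds.

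A normal law is symmetric. In the simulations of Park and Marron, however, cross-validation is strongly skewed and biased cross-validation leans towards large bandwidths. This suggests ranking the four selectors separately for each kind of error, by the probability of missing the optimum by a fixed factor. There are three main findings.

First, with the Gaussian kernel there is an inequality between two of the selectors that involves no probability. On every data set for which the pilot bandwidth is not too small, the cross-validated bandwidth is at most $2^{3/10}\{n/(n-1)\}^{1/5}$ times the plug-in bandwidth. The constant $2^{3/10}\approx1.23$ is sharp.

Second, the exponential rate of the probability of oversmoothing is found exactly for all four selectors. That of the plug-in rule is optimal. That of cross-validation becomes positive past a threshold if the Fourier transform of the kernel is unimodal, and is zero otherwise. That of biased cross-validation is always zero.

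Third, no consistent selector makes undersmoothing exponentially unlikely. The log probability has order $-n^{5/13}$ for the plug-in rule, and the constant is found. For partitioned cross-validation the order is found for every number $m=o(n)$ of subsamples. It is $-n^{1/2}$ at the recommended order $m\asymp n^{3/8}$.

The closest earlier work that I know is by Chiu (1990, 1991). He studied bandwidth criteria in the frequency domain and, for regression, improved on the normal approximation by using weighted sums of exponential variables. The Fourier representation used here is the one he exploited. Giné and Mason (2004) use moderate deviations for integrated squared error at nonrandom bandwidths. Lerasle, Magalhães and Reynaud-Bouret (2016) derive oracle inequalities for selected estimators from concentration bounds. None of these gives matching upper and lower bounds for the probabilities above.

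Three further ideas are borrowed. The benchmark for consistent selectors is the change of measure argument of Bahadur (1971). Its one-sidedness reflects the lower semicontinuity of roughness functionals, whose statistical consequences were developed by Donoho (1988). An excess of close pairs caused by a single clump is familiar from random geometric graphs (Chatterjee and Harel 2020).

Section 2 defines the selectors and Section 3 states the results. Section 4 treats the normal case. Proofs are in Section 5.

## 2. Selection methods

Let $X_1,\dots,X_n$ be a random sample from $f$, and let $\hat f_h(z)=(nh)^{-1}\sum_iK\{(z-X_i)/h\}$. Write $R(g)=\int g^2$ and $\tilde g(u)=\int e^{iuz}g(z)\,dz$. For a kernel of variance one, the asymptotic mean integrated squared error is minimized by
$$h_0=h_0(f)=\{R(K)/(nR(f''))\}^{1/5}.$$
Using $xh_0$ instead multiplies that error by $(x^4+4/x)/5$.

As in Park and Marron (1988), selection is over a range $H_n=[\underline Bn^{-1/5},\overline Bn^{-1/5}]$. Let $\mathcal F$ consist of the continuous, everywhere positive densities with weak derivative $f''\in L^2$ and with $h_0(f)$ interior to $H_n$. For $f\in\mathcal F$ write $H_n=[y_-h_0,y_+h_0]$, so that $y_-<1<y_+$, and put $M=\max f$.

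Each selector is determined by a continuous function $D(h)$, which is negative when the method asks for more smoothing. Set
$$\hat h=\sup\{h\in H_n:D(h)<0\},\tag{2.1}$$
taking the left endpoint if the set is empty.

For cross-validation, $D=CV'$, where
$$CV(h)=R(\hat f_h)-\frac{2}{n(n-1)h}\sum_{i\ne l}K\{(X_i-X_l)/h\}.$$

For partitioned cross-validation, split the sample, independently of its values, into $m$ subsamples of size $k=n/m$. Let $CV_j$ be the score of the $j$th, and take $D(h)=m^{-1}\sum_jCV_j'(m^{1/5}h)$. Thus $\hat h_{PCV}=\hat h_{CV}$ when $m=1$.

For biased cross-validation, $D=BCV'$, where
$$BCV(h)=\frac{R(K)}{nh}+\frac{h^4}4\Big\{R(\hat f_h'')-\frac{R(K'')}{nh^5}\Big\}.$$

For the plug-in rule,
$$D(h)=nh^5R(\hat f''_{a(h)})-R(K),\qquad a(h)=C_*\hat\lambda^{3/13}h^{10/13}.$$
Here $C_*>0$ is a constant and $\hat\lambda=X_{(\lceil3n/4\rceil)}-X_{(\lceil n/4\rceil)}$ estimates the interquartile range $\lambda$.

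Rule (2.1) is Park and Marron's choice of the largest local minimizer or root, with one adjustment. When the sign of $D$ points out of $H_n$, it returns the endpoint on that side. A fixed default value would mix the two kinds of error.

## 3. Rates of decay

The first result needs no model for the data. Let $s^2=n^{-1}\sum(X_i-\bar X)^2$, and let $\hat h_{OS}=\{243R(K)/(35n)\}^{1/5}s$ be the oversmoothed bandwidth of Terrell (1990).

**Theorem 3.1.** *Let $K$ be the standard normal density, $n\ge4$, and $\kappa_n=2^{3/10}\{n/(n-1)\}^{1/5}$. The following hold for every data set.*

*(a) If $a(h)\ge(\sqrt3/2)\kappa_nh$ on $H_n$, then $\hat h_{CV}\le\kappa_n\hat h_{PI}$.*

*(b) Every local minimizer of $CV$ on $(0,\infty)$ is at most $\kappa_n\hat h_{OS}\{1-\tfrac32(n-1)^{-2/5}\}^{-1/2}$.*

**Remark 3.1.** The condition in (a) asks that the pilot bandwidth exceed $h$ by about seven percent when $n$ is large. It holds as soon as $\hat\lambda$ exceeds a fixed multiple of $n^{-1/5}$.

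The remaining results are asymptotic and use

**Condition C.** $K$ is a symmetric probability density of variance one in the Schwartz class, and $f\in\mathcal F$.

For a given selector define
$$\Gamma_n^+(x)=-\log P(\hat h>xh_0)\quad(1<x<y_+),\qquad\Gamma_n^-(x)=-\log P(\hat h\le xh_0)\quad(y_-<x<1).$$
Large values are good. The factor $x$ is always fixed and in the range shown. With $\mathrm{KL}(g,f)=\int g\log(g/f)$, put
$$J(x)=\inf\{\mathrm{KL}(g,f):g\text{ a density},\ R(g'')\le x^{-5}R(f'')\}.$$
This function vanishes for $x\le1$ and is positive and finite for $x>1$ (Lemma 5.1). Call a selector *consistent* if $\hat h/h_0(g)\to1$ in probability under every $g\in\mathcal F$.

**Theorem 3.2.** *Under Condition C, every consistent selector has $\limsup\Gamma_n^+(x)/n\le J(x)$ and $\Gamma_n^-(x)/n\to0$.*

For the plug-in rule let $\alpha=C_*\lambda^{3/13}h_0^{10/13}$, so that $n\alpha^4$ is a constant multiple of $n^{5/13}$. Put $v_y(u)=u^4\tilde K(y^{10/13}u)^2$ and
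$$L(x)=\sup_\mu\frac{\int(y^{-5}-1)\,d\mu(y)}{\sup_u\int v_y(u)\,d\mu(y)},$$
where $\mu$ ranges over probability measures on $[x,1]$. Taking $u$ small bounds the denominator away from zero, so $0<L(x)<\infty$.

**Theorem 3.3.** *Under Condition C, the plug-in rule satisfies*

*(a) $\Gamma_n^+(x)/n\to J(x)$;*

*(b) $\Gamma_n^-(x)/(n\alpha^4)\to R(f'')L(x)/(2M)$.*

**Remark 3.2.** By Theorem 3.2, the rate in (a) cannot be improved, even by a root-$n$ selector. This does not conflict with the examples of Loader (1999), in which plug-in rules oversmooth. Here $f$ is fixed, $n$ grows, and $J(x)$ may be very small.

For partitioned cross-validation put
$$\kappa=\Big\{\frac{2K(0)}{R(K)}\Big\}^{1/5},\qquad r_n=m^{4/5}n^{1/5},\qquad s_n=\max(m,\sqrt n)\,\log\Big\{1+\frac{r_n}{\max(m,\sqrt n)}\Big\}.$$
The sign $\asymp$ means that the ratio of the two sides is eventually bounded away from $0$ and $\infty$.

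**Theorem 3.4.** *Assume Condition C and $n/m\to\infty$. The following hold for $\hat h_{PCV}$, and in particular for $\hat h_{CV}$.*

*(a) $\Gamma_n^-(x)\asymp s_n$.*

*(b) If $\tilde K$ is nonincreasing on $[0,\infty)$, then $\Gamma_n^+(x)\asymp r_n$ for $x<\kappa$, and $\Gamma_n^+(x)/n\to J(x/\kappa)$ for $x\ge\kappa$.*

*(c) Otherwise, $\Gamma_n^+(x)\asymp s_n$.*

**Theorem 3.5.** *Under Condition C, biased cross-validation has $\Gamma_n^-(x)\asymp n^{1/5}$ and $\Gamma_n^+(x)\asymp n^{1/5}$.*

**Remark 3.3.** Theorem 3.4(b) covers the Gaussian kernel, with $\kappa=2^{3/10}$, and the logistic kernel, with $\kappa=3^{1/5}$. On the exponential scale, cross-validation then oversmooths exactly as $\kappa\hat h_{PI}$ does, whatever the number of subsamples. A kernel whose transform takes a negative value falls under (c).

**Remark 3.4.** The constant in Theorem 3.1(a) is sharp when $y_+\ge\kappa$. For $1<c<x<\kappa$, the event $\hat h_{CV}>xh_0$ has probability $e^{-o(n)}$. The event $\hat h_{PI}>(x/c)h_0$ and the failure of the pilot condition are both exponentially unlikely. So for large $n$ some data sets satisfy that condition and have $\hat h_{CV}>c\hat h_{PI}$.

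**Remark 3.5.** For $m\asymp n^\gamma$,
$$s_n\asymp\begin{cases}n^{(1+4\gamma)/5},&0\le\gamma\le3/8,\\ n^{1/2}\log n,&3/8<\gamma\le1/2,\\ n^\gamma\log n,&1/2<\gamma<1.\end{cases}$$
The plateau begins at $\gamma=3/8$, the same exponent that balances bias and variance in Theorem 3.4 of Park and Marron (1988). On the plateau, a clump of order $\sqrt n$ points in one subsample is enough to cause undersmoothing. Partitioned cross-validation is safer against undersmoothing than the plug-in rule whenever $m/n^{3/13}\to\infty$.

**Remark 3.6.** Where $\asymp$ appears, the limiting constant is not determined here. At $x=\kappa$, Theorem 3.4(b) says only that $\Gamma_n^+=o(n)$.

## 4. Normal example

For the Gaussian kernel, and $y_+>2^{3/10}$, the orders of $\Gamma_n^\pm(x)$ are as follows.

| Selector | $x<1$ | $1<x<2^{3/10}$ | $x>2^{3/10}$ |
|---|---|---|---|
| BCV | $n^{1/5}$ | $n^{1/5}$ | $n^{1/5}$ |
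| CV | $n^{1/5}$ | $n^{1/5}$ | $n$ |
| PCV, $m\asymp n^{3/8}$ | $n^{1/2}$ | $n^{1/2}$ | $n$ |
| PI | $n^{5/13}$ | $n$ | $n$ |

At $x=2^{3/10}$ the error factor $(x^4+4/x)/5$ is $1.109$. So it is exponentially unlikely that cross-validation loses eleven percent through oversmoothing. For normal $f$, Park and Marron find its asymptotic standard deviation to be about four times that of biased cross-validation. For large $n$ it is nevertheless far less likely to oversmooth by thirty percent.

The function $L$ has a closed form for this kernel:
$$L(x)=\tfrac14e^2(x^{-25/13}-x^{40/13}),\qquad3/5\le x<1.\tag{4.1}$$
Indeed $v_x$ is largest at $u_x=\sqrt2x^{-10/13}$, and the point mass at $x$ gives the value (4.1). No $\mu$ does better if $(y^{-5}-1)/(x^{-5}-1)\le v_y(u_x)/v_x(u_x)$ for $y\ge x$. With $t=(y/x)^{20/13}$, this reads
$$t^{-13/4}\le x^5+(1-x^5)e^{-2(t-1)}.$$
For $1\le t\le2.4$ it holds because $\frac{13}4\log t\ge2(t-1)$, by concavity. For $t\ge2.4$ it holds because $t^{-13/4}<0.06<(3/5)^5$.

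For standard normal $f$ and $x\ge3/5$, the limit in Theorem 3.3(b) is therefore about $0.490(x^{-25/13}-x^{40/13})$. These asymptotic results do not say how large $n$ must be for the rankings to apply.

## 5. Proofs

The positive constants $c,C$ do not depend on $n$ or $m$, and may change from line to line. After the first proof, $n$ is taken sufficiently large. Let $\phi$ and $\phi_j$ be the empirical characteristic functions of the sample and of the $j$th subsample. By Parseval's identity,
$$CV_j(h)=\frac1{2\pi}\int|\phi_j(t)|^2\Big\{\tilde K(ht)^2-\frac{2k}{k-1}\tilde K(ht)\Big\}dt+\frac{2K(0)}{(k-1)h}.$$
With $d(u)=-2u\tilde K'(u)$ and $w=d\cdot(1-\tilde K)$, differentiation gives
$$kh^2CV_j'(h)=\frac{kh}{2\pi}\int|\phi_j(t)|^2\Big\{w(ht)+\frac{d(ht)}{k-1}\Big\}dt-\frac{2kK(0)}{k-1}.\tag{5.1}$$
Since $\tilde K<1$ away from zero, $w\ge0$ if and only if $\tilde K$ is nonincreasing on $[0,\infty)$.

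**Proof of Theorem 3.1.** Here $d\ge0$ and
$$w(u)=4u^2e^{-3u^2/4}\sinh(u^2/4)\ge u^4e^{-3u^2/4}.$$
Also $R(\hat f_a'')=(2\pi)^{-1}\int|\phi(t)|^2t^4e^{-a^2t^2}dt$. So by (5.1) with $k=n$, if $CV'(h)\le0$ then
$$(n-1)h^5R(\hat f_a'')\le2K(0)=2^{3/2}R(K)\quad\text{for all }a\ge\sqrt3h/2.\tag{5.2}$$
The inequality is strict if $CV'(h)<0$.

For (a), take $h\in H_n$ with $CV'(h)<0$ and put $h'=h/\kappa_n$. If $h'\in H_n$, then (5.2) with $a=a(h')$ shows that the plug-in function $D$ is negative at $h'$. Otherwise $h'$ lies to the left of $H_n$. In both cases $h'\le\hat h_{PI}$. If there is no such $h$, the claim is trivial.

For (b), use the fact that a density $g$ of variance $\sigma^2$ has $R(g'')\ge35/(243\sigma^5)$ (Terrell 1990). Apply it to $\hat f_a$ with $a=\sqrt3h/2$. Then (5.2) gives $h^2\le\beta^2(s^2+3h^2/4)$, where $\beta^5=486K(0)/\{35(n-1)\}$. Since $\beta s=\kappa_n\hat h_{OS}$ and $\beta^2<2(n-1)^{-2/5}$, the claim follows. ∎

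Write $R_T=(2\pi)^{-1}\int_{-T}^Tt^4|\phi(t)|^2dt$.

**Lemma 5.1.** *(a) $J$ is finite and continuous on $(0,\infty)$, and positive on $(1,\infty)$.*

*(b) $\lim_{T\to\infty}\limsup_nn^{-1}\log P\{R_T\le x^{-5}R(f'')+1/T\}\le-J(x)$.*

*(c) For $1\le x<y_+$ and $\epsilon>0$, there is $g\in\mathcal F$ with $\log(g/f)$ bounded, $x<h_0(g)/h_0<x+\epsilon$ and $\mathrm{KL}(g,f)<J(x)+\epsilon$.*

*Proof.* Wide dilations of a smooth compactly supported density show that $J$ is finite. The map $r\mapsto J(r^{-1/5})$ is convex, and so continuous.

The event in (b) says that the empirical measure lies in a weakly closed set. As $T$ grows, these sets decrease to the constraint set defining $J(x)$. The sublevel sets of $\mathrm{KL}(\cdot,f)$ are weakly compact. Hence the infima of $\mathrm{KL}(\cdot,f)$ over these sets increase to $J(x)$, and $J(x)$ is attained. Attainment gives positivity. The closed set bound in Sanov's theorem (Dembo and Zeitouni 1998, Section 6.2) gives (b).

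For (c), continuity provides $g_1$ with $R(g_1'')<x^{-5}R(f'')$ and $\mathrm{KL}(g_1,f)<J(x)+\epsilon$. Multiply $g_1$ by a widely dilated smooth cutoff and renormalize. Both strict inequalities survive, by dominated convergence, and $g_1/f$ is now bounded. By the intermediate value theorem and convexity of KL, some $g=(1-p)g_1+pf$ with $0<p<1$ has all the stated properties. ∎

For probability measures $P,P'$ and an event $F$, the data processing inequality gives
$$-\log P(F)\le\{\mathrm{KL}(P',P)+\log2\}/P'(F).\tag{5.3}$$

**Proof of Theorem 3.2.** Under the density $g$ of Lemma 5.1(c), the probability that $\hat h>xh_0$ tends to one. The first claim follows from (5.3).

For the second, take $\chi\in C_c^\infty$ with $\int\chi=0$, and put $g=f+\delta^{3/2}\chi(\cdot/\delta)$. As $\delta\to0$ we have $\mathrm{KL}(g,f)\to0$ and $R(g'')\to R(f'')+R(\chi'')$. Scale $\chi$ so that $y_-<h_0(g)/h_0<x$ for small $\delta$, and apply (5.3) again. ∎

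The other proofs share some notation. A *weight* is an even, continuous, bounded, integrable function $v$ such that $v(u)/u^4$ has a finite limit $v_{(4)}$ at zero. Put $\bar v=(2\pi)^{-1}\int v$. For a subsample of size $k$ and a scale $b\to0$, let
$$Q_j(v)=\frac k{2\pi}\int|\phi_j(u/b)|^2v(u)\,du.$$

For $v\ge0$, regard $L^2(v\,du/2\pi)$ as a real Hilbert space. Then $Q_j(v)=\|\theta+Z\|^2$, where $\theta(u)=\sqrt k\tilde f(u/b)$ and $Z$ is a sum of $k$ independent, identically distributed, centered vectors of norm at most $U=2\sqrt{\bar v/k}$. By dominated convergence and direct calculation,
$$\|\theta\|^2=kb^5\{v_{(4)}R(f'')+o(1)\},\qquad E\|Z\|^2=\bar v-\|\theta\|^2/k.\tag{5.4}$$
By $f\le M$ and Plancherel's identity,
$$\operatorname{Var}\langle Z,\eta\rangle\le\frac{Mb}{2\pi}\int|\eta|^2v^2\le Mb(\sup v)\|\eta\|^2.\tag{5.5}$$

Two forms of Talagrand's inequality apply to any such sum, including a real-valued one. Let $V\ge\sup_{\|\eta\|\le1}\operatorname{Var}\langle Z,\eta\rangle+2UE\|Z\|$. Then for $t>0$,
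$$P(\|Z\|\ge E\|Z\|+t)\le\exp\{-t^2/(2V+Ut)\},\tag{5.6}$$
$$P\big(\big|\|Z\|-E\|Z\|\big|\ge t\big)\le C\exp\{-c(t/U)\log(1+tU/V)\}.\tag{5.7}$$
The first follows from Bousquet (2002). The second, with universal constants, is from Talagrand (1996); see also Ledoux (2001, Chapter 7).

**Proof of Theorem 3.3.** *Oversmoothing.* Suppose that $\hat\lambda\le2A$. Then $a(h)\to0$ uniformly on $H_n$, so $R(\hat f''_{a(h)})\ge\{1-o(1)\}R_T$ for each fixed $T$. Thus $\hat h_{PI}>xh_0$ implies $R_T\le x^{-5}R(f'')+1/T$. Also $P(\hat\lambda>2A)\le2^nP(|X_1|>A)^{n/4}$. Taking $A$ large and using Lemma 5.1(b), we obtain
$$\liminf\Gamma_n^+(x)/n\ge J(x).\tag{5.8}$$

*Undersmoothing, upper bound on the probability.* Take $k=n$ and $b=\alpha$, and note that $n\alpha^5\to\infty$. Put $\zeta=(\hat\lambda/\lambda)^{3/13}$ and $v_{y,\zeta}(u)=u^4\tilde K(\zeta y^{10/13}u)^2$. The event $\hat h_{PI}\le xh_0$ is
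$$Q_1(v_{y,\zeta})\ge n\alpha^5y^{-5}R(f'')\quad\text{for all }y\in[x,y_+].\tag{5.9}$$
Since $f>0$, Hoeffding's inequality gives $P(|\zeta-1|>\delta)\le e^{-cn}$.

Fix $\mu$ with $\tau=\int(y^{-5}-1)d\mu>0$, and let $v=\sup_{|\zeta-1|\le\delta}\int v_{y,\zeta}\,d\mu(y)$. This is a weight with $v_{(4)}=1$. When $|\zeta-1|\le\delta$, (5.9) and (5.4) imply
$$\|Z\|^2+2\langle\theta,Z\rangle\ge n\alpha^5\{\tau R(f'')-o(1)\}.$$

Apply (5.5), and then (5.4) to the weight $v^2$. This shows that $\langle Z,\theta/\|\theta\|\rangle$ has variance $o(\alpha)$. For $t\asymp(n\alpha^5)^{1/2}$ we also have $U(1+t)=o(\alpha)$. So for each $\epsilon>0$, (5.6) gives
$$(n\alpha^4)^{-1}\log P(|\langle\theta,Z\rangle|>\epsilon n\alpha^5)\to-\infty.$$
Now apply (5.6) to $\|Z\|$, with $V=M\alpha\sup v+o(\alpha)$, and let $\epsilon\to0$. This gives
$$\liminf\Gamma_n^-(x)/(n\alpha^4)\ge\tau R(f'')/(2M\sup v).$$
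Let $\delta\to0$ and take the supremum over $\mu$.

*Undersmoothing, lower bound on the probability.* Fix $\ell>L(x)$, and consider
$$\iint\{\ell v_y(u)-(y^{-5}-1)\}\rho(u)\,du\,d\mu(y),$$
where $\rho$ ranges over even probability densities. Its supremum over $\rho$ is at least $\{\ell-L(x)\}\sup_u\int v_y\,d\mu\ge c$ for every $\mu$. The expression is affine and continuous in each argument, and the set of $\mu$ is weakly compact. By the minimax theorem (Sion 1958), one $\rho$ satisfies $\ell\int v_y\rho>y^{-5}-1$ for all $y\in[x,1]$. The same is trivially true for $y>1$.

Approximate in $L^2$ the inverse Fourier transform of $\{2\pi\ell R(f'')\rho\}^{1/2}$. This yields a real $\chi\in C_c^\infty$ with $\int\chi=0$, $R(\chi)=\ell R(f'')$ and
$$\frac1{2\pi}\int|\tilde\chi|^2v_y\ge(y^{-5}-1)R(f'')+c\quad\text{on }[x,y_+].\tag{5.10}$$
Let $f(z_0)=M$ and $g_n=f+\alpha^{3/2}\chi\{(\cdot-z_0)/\alpha\}$. Then $n\mathrm{KL}(g_n,f)\sim n\alpha^4R(\chi)/(2M)$. Under $g_n$,
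$$\alpha^{-5/2}\phi(u/\alpha)=\alpha^{-5/2}\tilde f(u/\alpha)+e^{iz_0u/\alpha}\tilde\chi(u)+\text{a centered term}.$$

The centered term has variance at most $(n\alpha^5)^{-1}$ at each $u$, and the $v_{y,\zeta}$ have an integrable envelope for $\zeta$ near one. The first term is bounded in $L^2(u^4du)$, and its norm on $\{|u|>\delta\}$ tends to zero for each $\delta>0$. So its cross product with the second term vanishes in the limit, by Cauchy–Schwarz. Since $\zeta\to1$ in probability under $g_n$,
$$Q_1(v_{y,\zeta})/(n\alpha^5)\to R(f'')+\frac1{2\pi}\int|\tilde\chi|^2v_y$$
in probability, uniformly in $y$. By (5.10), the event (5.9) has probability tending to one under $g_n$. Apply (5.3) and let $\ell\downarrow L(x)$. This proves (b).

Part (b) and (5.8) show that $\hat h_{PI}$ is consistent. Theorem 3.2 now completes (a). ∎

**Proof of Theorems 3.4 and 3.5.** Take $b=m^{1/5}h_0$, so that $kb^5R(f'')=R(K)$. Put
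$$\bar Q(v)=m^{-1}\sum_jQ_j(v),\qquad q(v)=v_{(4)}R(K)+\bar v,\qquad w_y(u)=yw(yu).$$
For biased cross-validation take $m=1$, and replace $w$ by $\frac14u\{u^4\tilde K(u)^2\}'$. This has $\bar w=-R(K'')/4$, so it takes negative values. For cross-validation $\bar w=2K(0)-R(K)$. In both cases $w_{(4)}=1$ and
$$q(w_y)=q(w)+R(K)(y^5-1).$$

Let $S(y)=k(yb)^2D(yh_0)$. For every $\epsilon>0$ and large $n$, all samples satisfy
$$|S(y)-\bar Q(w_y)+q(w)|\le\epsilon\{1+\bar Q(|w_y|)\},\qquad y\in[y_-,y_+].\tag{5.11}$$
For biased cross-validation the left side is zero. For cross-validation $q(w)=2K(0)$, and we use (5.1). Since $|\phi_j|\le1$, and $|d|\le C_\delta|w|$ outside $[-\delta,\delta]$, the term in $d$ is at most $C\delta+C_\delta\bar Q(|w_y|)/(k-1)$ in absolute value.

The argument rests on three lemmas, which are proved afterwards.

**Lemma 5.2.** *For a weight $v$ and $\epsilon>0$, $P(|\bar Q(v)-q(v)|\ge\epsilon)\le e^{-cs_n}$. If $v\ge0$, then also $P(\bar Q(v)\le q(v)-\epsilon)\le e^{-cr_n}$.*

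**Lemma 5.3.** *Let $Y\subset[y_-,y_+]$ be compact and $\sigma\in\{-1,1\}$. Suppose that a density $\chi\in C_c^\infty$ has $\sigma\int|\tilde\chi|^2w_y>0$ on $Y$. Then $P(\sigma S>0\text{ on }Y)\ge e^{-Cs_n}$.*

**Lemma 5.4.** *For a weight $v\ge0$ and $\epsilon>0$, $P(\|Z\|\le\epsilon)\ge e^{-C/b}$.*

*Upper bounds on the probabilities.* If $x<1$ and $\hat h\le xh_0$, then $S(x)\ge0$. By (5.11) with $\epsilon$ small, $\bar Q(v)\ge q(v)+c$ for $v=w_x+\epsilon|w_x|$. Lemma 5.2 gives $\Gamma_n^-(x)\ge cs_n$.

If $x>1$ and $\hat h>xh_0$, then $S(y)<0$ for some $y\in[x,y_+]$. Cover this range by finitely many closed subintervals $I$, and put $v_I=\min_{y\in I}(w_y-\epsilon|w_y|)$. When $\epsilon$ and the intervals are small, $q(v_I)\ge q(w)+R(K)(x^5-1)/2$. Then (5.11) forces $\bar Q(v_I)\le q(v_I)-c$ for some $I$. Hence $\Gamma_n^+(x)\ge cs_n$ in general, and $\Gamma_n^+(x)\ge cr_n$ when $w\ge0$.

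*Lower bounds on the probabilities.* Fix a density $\chi_1\in C_c^\infty$, and let $\chi_A=\chi_1(\cdot/A)/A$. As $A\to\infty$,
$$A^5\int|\tilde\chi_A|^2w_y\to y^5\int t^4|\tilde\chi_1(t)|^2dt$$
uniformly in $y$. Lemma 5.3 with $\sigma=1$ and $Y=[x,y_+]$ gives $\Gamma_n^-(x)\le Cs_n$.

Next let $x>1$, and suppose that $w_x(u_0)<0$ for some $u_0$. Take $\chi(z)\propto\chi_A(z)(1+\cos u_0z)$. Then $A\int|\tilde\chi|^2w_x\to\frac12w_x(u_0)\int|\tilde\chi_1|^2<0$. Lemma 5.3 with $\sigma=-1$ and $Y=\{x\}$ gives $\Gamma_n^+(x)\le Cs_n$. This proves Theorem 3.5 and Theorem 3.4(a) and (c).

Now let $w\ge0$ and $1<x<\kappa$, and use the weight $w_x$. By Lemma 5.4 and independence, all $m$ subsamples have $\|Z\|\le\epsilon$ with probability at least $e^{-Cm/b}\ge e^{-Cr_n}$. On that event, (5.4) gives
$$\bar Q(w_x)\le\{(R(K)x^5)^{1/2}+2\epsilon\}^2,$$
which is less than $2K(0)$ for small $\epsilon$. So $S(x)<0$ by (5.11), and $\Gamma_n^+(x)\le Cr_n$.

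*Beyond the threshold.* Let $w\ge0$ and $x\ge\kappa$. Convexity gives $m^{-1}\sum_j|\phi_j|^2\ge|\phi|^2$. Hence, for fixed $T$,
$$\bar Q(w_y)\ge\{1-o(1)\}\,y^5R(K)R_T/R(f'')$$
uniformly in $y$ and in the sample. By (5.11), $\hat h>xh_0$ therefore implies $R_T\le(x/\kappa)^{-5}R(f'')+1/T$. Lemma 5.1(b) gives $\liminf\Gamma_n^+(x)/n\ge J(x/\kappa)$.

Conversely, take $g$ from Lemma 5.1(c) for the value $x/\kappa$ and a small $\epsilon$. Then $1<xh_0/h_0(g)<\kappa$. The case already proved, applied to $g$, gives $P_g(\hat h>xh_0)\ge e^{-Cr_n}$. By Hoeffding's inequality, $\sum_i\log(g/f)(X_i)$ exceeds $n\{\mathrm{KL}(g,f)+\epsilon\}$ with $P_g$-probability at most $e^{-cn}$. Hence
$$P(\hat h>xh_0)\ge e^{-n\{J(x/\kappa)+2\epsilon\}}(e^{-Cr_n}-e^{-cn}).$$
Since $r_n=nk^{-4/5}=o(n)$, the proof is complete. ∎

**Proof of Lemma 5.2.** By treating positive and negative parts separately, we may assume $v\ge0$. With $p_*=\min(1,\sqrt{m/k})$,
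$$r_n\asymp m/b,\qquad s_n\asymp(m/p_*)\log(1+p_*/b)\ge m\log(1+1/b).\tag{5.12}$$
In particular $r_n/m$ and $s_n/m$ tend to infinity.

By (5.5) and $k^{-1/2}=o(b)$, inequality (5.7) applies to both $Z$ and $\langle\theta,Z\rangle$ with $V=Cb$. It shows that $\operatorname{Var}\|Z\|\to0$, and so $E\|Z\|\to\sqrt{\bar v}$. Also $E|\langle\theta,Z\rangle|\to0$. If $|Q_j(v)-q(v)|\ge t\ge\epsilon/2$, then one of $\|Z\|$ and $|\langle\theta,Z\rangle|$ must therefore differ from its mean by at least $c\sqrt t$. Thus for $t\ge\epsilon/2$,
$$P(|Q_j(v)-q(v)|\ge t)\le Ce^{-c\Psi(t)},\qquad\Psi(t)=\sqrt{kt}\,\log(1+b^{-1}\sqrt{t/k}).$$
The function $\Psi$ is increasing, and $\Psi(t)/t$ is decreasing.

Let $W_j$ equal $|Q_j(v)-q(v)|$ if this is at least $\epsilon/2$, and zero otherwise. The variables $\Psi(W_j)$ are independent with a uniformly bounded exponential moment. So for $t>0$,
$$P\Big\{\sum_j\Psi(W_j)\ge t\Big\}\le C^me^{-ct}.\tag{5.13}$$

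Suppose that $|\bar Q(v)-q(v)|\ge\epsilon$. Then the variables $W_j'=\min(W_j,\epsilon m/2)$ sum to at least $\epsilon m/2$. Since $Q_j(v)\le k\bar v$, we have $W_j'\le Ckp_*^2$. Monotonicity gives
$$\sum_j\Psi(W_j)\ge\frac{\Psi(Ckp_*^2)}{Ckp_*^2}\sum_jW_j'\ge cs_n.$$

Suppose instead that $\bar Q(v)\le q(v)-\epsilon$. Since every $Q_j(v)\ge0$, at least $cm$ of them are at most $q(v)-\epsilon/2$. So $\sum_j\Psi(W_j)\ge cm\Psi(\epsilon/2)\ge cm/b$. Both claims follow from (5.12) and (5.13). ∎

**Proof of Lemma 5.3.** For a large constant $A$, put $m_0=\lceil Am/k\rceil\le m$ and $p=\{Am/(km_0)\}^{1/2}\le1$. Under $P'$, draw the first $m_0$ subsamples from $g=(1-p)f+p\chi(\cdot/b)/b$ and the others from $f$. Write
$$\sqrt k\,\phi_j(u/b)=\sqrt k\,p\,\tilde\chi(u)1\{j\le m_0\}+\xi_j(u).$$

Use the norm with weight $\sup_y|w_y|$. As in (5.4), $E'\|\xi_j\|^2\le C_1$, with $C_1$ independent of $A$. So with $P'$-probability at least $1/2$, we have $m^{-1}\sum_j\|\xi_j\|^2\le2C_1$. On that event, since $m_0kp^2=Am$,
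$$\Big|\bar Q(w_y)-\frac A{2\pi}\int|\tilde\chi|^2w_y\Big|\le C(1+\sqrt A),\qquad\bar Q(|w_y|)\le C(1+A),$$
with $C$ independent of $A$ and $y$. For large $A$, (5.11) then gives $\sigma S>0$ on $Y$.

It remains to bound the divergence. Put $\Delta=g/f-1$. Then $-p\le\Delta\le Cp/b$ and $\int f\Delta_+\le p$. The quantity $(1+\Delta)\log(1+\Delta)-\Delta$ is at most $\Delta\log(1+\Delta)$ for $\Delta\ge0$, and at most $\Delta^2$ for $\Delta<0$. Hence $\mathrm{KL}(g,f)\le Cp\log(1+p/b)$. As $p\asymp p_*$,
$$\mathrm{KL}(P',P)\le C(Am/p)\log(1+p/b)\le Cs_n.$$
Now apply (5.3). ∎

**Proof of Lemma 5.4.** Fix $\delta>0$, and choose $A$ with $0<p_0=P(|X_1|>A)\le\delta$. Cut $[-A,A]$ into $N=\lceil2A/(\delta b)\rceil$ equal cells $I_1,\dots,I_N$. Their probabilities satisfy $p_i\asymp b$ uniformly in $i$. Let $I_0$ be the rest of the line, and let $N_i$ count the points of the subsample in $I_i$. For fixed $\eta>0$, let $F$ be the event that
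$$|N_i-kp_i|\le\eta\sqrt{kp_i}\quad\text{for }1\le i\le N.$$

Suppose that the first $i-1$ of these inequalities hold. Then $|\sum_{1\le l<i}(N_l-kp_l)|\le\eta\sqrt{kN}$. Given those counts, $N_i$ is binomial with mean within $\eta p_i\sqrt{kN}/p_0=O(\sqrt{kp_i})$ of $kp_i$. Its variance is asymptotic to $kp_i\to\infty$. By the Berry–Esseen theorem, the $i$th inequality has conditional probability at least some fixed $c>0$. Hence $P(F)\ge c^N\ge e^{-C/b}$.

Now condition on the cell of each observation, and suppose that $F$ holds. The conditional mean of $Z$ is the Fourier transform, at $u/b$, of $k^{-1/2}\sum_{i=0}^N(N_i-kp_i)f1_{I_i}/p_i$. By Plancherel's identity, its squared norm is at most
$$Mb(\sup v)\sum_{i=0}^N\frac{(N_i-kp_i)^2}{kp_i}\le Mb(\sup v)N\eta^2(1+1/p_0).$$
The conditional expected squared distance of $Z$ from that mean is at most
$$\sup_{|z|\le\delta}\frac1{2\pi}\int|e^{izu}-1|^2v(u)\,du+\bar vN_0/k,$$
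and $N_0/k\le2\delta$. Choose first $\delta$ and then $\eta$ so that the two bounds add to at most $\epsilon^2/2$. Markov's inequality gives $P(\|Z\|\le\epsilon\mid F)\ge1/2$. ∎
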